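\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{assB}{Assumption B}
\newtheorem*{defW}{Definition W}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Pobs}{\mathcal{P}_{\mathrm{obs}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathbf{Q}_B}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dn}[1]{\lfloor #1\rfloor}
\newcommand{\up}[1]{\lceil #1\rceil}

\title{Sharp Welfare Bounds in a Nonparametric Choice Model:\\ A Short Proof by Rounding Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main identification result of Kamat and Norris. When demand is observed at finitely many prices and restricted only by weak substitutes, the identified set for the welfare effect of a subsidy is an interval whose endpoints are the values of two linear programs. Given any admissible demand function, we round its argument down, and then up, to a finite grid. This produces two admissible step functions whose welfare effects lie on either side of the original one, and convexity completes the proof. The argument does not require a partition adapted to the welfare integral. It also yields smaller programs, and closed-form sharp bounds for an experiment that randomizes the subsidy being evaluated.
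\end{abstract}

\section{Introduction}

An experiment that randomizes a price subsidy reveals choice shares at a handful of prices. The average willingness to pay for the subsidy, however, is an integral of demand along a whole path of prices. Without a functional form for demand, one can only bound this integral, and the sharp bounds are defined by optimizing over an infinite-dimensional set of functions.

\citet[Proposition 2]{KN} show that this optimization is in fact finite-dimensional. They construct a partition of the price space and prove that demand functions constant on its cells generate the entire identified set. Their proof, the only one we know of, replaces a given demand function by a step function with \emph{exactly} the same welfare effect. To do so, it cuts the price space so that the path of integration runs along diagonals of cells. It then averages demand along each diagonal, verifies each restriction for the averages, and recovers the welfare integral by a change of variables on each piece of the path.

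In this paper, we observe that an exact match is unnecessary. The welfare effects of admissible step functions form an interval, so it is enough to find one such function with a lower effect and one with a higher effect. Both are obtained by evaluating the given demand function at rounded prices. The comparison between the three functions is a single application of weak substitutes. No averaging or change of variables is involved, and the cells need not be aligned with the path. We therefore obtain the result for a class of partitions that includes theirs.

After discussing related work, we proceed as follows. Section \ref{sec:base} sets up the problem and states the result. Section \ref{sec:ext} records some consequences of the argument, none of which is needed for the main result. Section \ref{sec:concl} concludes. The Appendix contains the proofs, which use no result from the papers cited.

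\subsection{Related Literature}

The problem, the result and the linear programs are due to \citet{KN}, as is the observation that the finite-dimensional problem generates an interval. The expression for willingness to pay in terms of demand is due to \citet{B15,B18}. Reduction to step functions by averaging over cells also appears in \citet{MST}, in a model of treatment effects.

Our argument builds on the classical idea of enclosing a monotone function between two step functions. In binary choice, this idea gives the bounds on mean willingness to pay in \citet{Green} and \citet{Boman}. For sharpness and related results, see \citet{Manski}, \citet{MM}, \citet{B21} and \citet{PT}; for the analogous bounds on consumer surplus, see \citet{KV}. With many alternatives, pointwise upper or lower envelopes of the individual demands need not sum to one, and so need not form a demand function. What we add is that rounding the \emph{argument} of demand preserves all the restrictions jointly while still moving welfare in a known direction.

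\section{Baseline Identification Analysis}\label{sec:base}

\subsection{Model and Demand Specification}

We work in the setting of \citet[Section 2]{KN}. There is a finite set $\J$ of at least two alternatives. Prices lie in $\Pc=\prod_{j\in\J}\Pc_j$, where each $\Pc_j$ is either $\mathbf{R}$ or, for a normalized price, $\{0\}$. Inequalities between vectors are coordinatewise. The data give a vector of choice shares $s(p)$ at each $p$ in a finite set $\Pobs\subseteq\Pc$. A demand function $q:\Pc\to\mathbf{R}^{|\J|}$ must satisfy
\begin{align}
q(p)\ge 0 \ \text{ and }\ \textstyle\sum_{j\in\J}q_j(p)=1 &\qquad\text{for } p\in\Pc, \label{eq:prob}\\
q(p)=s(p) &\qquad\text{for } p\in\Pobs. \label{eq:data}
\end{align}
The only other restriction is that demand for an alternative does not fall when its rivals become more expensive.

\begin{assB}[Weak Substitutes]
For each $j\in\J$, $q_j(p)\le q_j(p')$ whenever $p\le p'$ and $p_j=p'_j$.
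\end{assB}

\noindent We call $q$ admissible if it satisfies \eqref{eq:prob}, \eqref{eq:data} and Assumption B, and write $\Q$ for the set of admissible functions.

\subsection{Parameters of Interest}

A subsidy lowers prices from $p^a\in\Pc$ to $p^b\in\Pc$, where $p^b\le p^a$. Neither vector needs to be observed. Let $\delta_j=p^a_j-p^b_j$, let $\Delta_1\le\dots\le\Delta_{|\J|}\equiv\bar\Delta$ be these numbers in increasing order, and define the path $\pi$ by
\[
\pi_j(t)=\min\{p^a_j,\;p^b_j+t\},\qquad j\in\J,\ t\ge0.
\]
Bhattacharya's expression for the average willingness to pay is
\begin{equation}\label{eq:wtp}
\omega(q)=\Delta_1+\sum_{l=1}^{|\J|-1}\int_{\Delta_l}^{\Delta_{l+1}}\sum_{j:\,\delta_j\ge\Delta_{l+1}}q_j(\pi(t))\,dt .
\end{equation}
The parameter of interest is defined, for known weights of arbitrary sign, by
\begin{equation}\label{eq:theta}
\theta(q)=g^{a,b}\,\omega(q)+\sum_{j\in\J}\big(g^a_j\,q_j(p^a)+g^b_j\,q_j(p^b)\big),
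\end{equation}
and its identified set is $\Theta=\{\theta(q):q\in\Q\}$.

For $\Delta_l<t<\Delta_{l+1}$, the integrand in \eqref{eq:wtp} equals $1-\sum_{j:\,\delta_j\le t}q_j(\pi(t))$ by \eqref{eq:prob}. Hence
\begin{equation}\label{eq:wtp2}
\omega(q)=\bar\Delta-\sum_{j\in\J}\int_{\delta_j}^{\bar\Delta}q_j(\pi(t))\,dt .
\end{equation}
This form is convenient because, throughout the $j$th integral, the price of $j$ stays at $p^a_j$ and only the other prices move. In particular, each integrand is bounded and, by Assumption B, monotone, so $\theta$ is defined on all of $\Q$.\footnote{Kamat and Norris place the sum over $j$ in \eqref{eq:wtp} outside the integral. This gives the same value whenever the individual terms are measurable. If such measurability is added to the definition of $\Q$, our proofs are unchanged, as every demand function we construct is a step function.}

\subsection{Computing the Identified Set}

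\subsubsection{Partitioning the Space of Prices}

For each alternative, collect the prices that appear in the subsidy or in the data:
\[
\G_j=\big\{p_j:\ p\in\{p^a,p^b\}\cup\Pobs\big\},\qquad \G=\prod_{j\in\J}\G_j .
\]
We require only that the partition isolate these prices.

\begin{defW}[Partition $\W$]
For each $j\in\J$, let $\V_j$ be a finite partition of $\Pc_j$ into intervals, possibly degenerate, such that $\{x\}\in\V_j$ for every $x\in\G_j$. Let $\W$ be the partition of $\Pc$ into the cells $w=\prod_{j}w_j$ with $w_j\in\V_j$.
\end{defW}

The partitions of Kamat and Norris are of this kind. They start from a finite family $\V$ of sets of prices satisfying their Definition V. Part (i) of that definition forces $\{p\}\in\V$ for each $p\in\{p^a,p^b\}\cup\Pobs$. Parts (ii) and (iii) say that the projections of the members of $\V$ on each axis are intervals, any two of which are equal or disjoint. Their $\V_j$ consists of these projections and finitely many intervals filling the rest of $\Pc_j$, and so it satisfies Definition W.\footnote{As they note, their displayed list of intervals needs adjusting at finitely many endpoints to be literally a partition. When $\Delta_1>0$, a filling interval that contains $p^b_j$ must also be split at that point, since $\{p^b_j\}$ is already on the list. Our result holds however the endpoints outside $\G_j$ are assigned.}

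\subsubsection{Finite-Dimensional Characterization}

For an array $\beta=(\beta_j(w):j\in\J,\,w\in\W)$, let $q^\beta$ be the step function equal to $\beta(w)$ on each cell $w$, and let $\B=\{\beta:q^\beta\in\Q\}$. Assumption B can be checked one price at a time, so $\B$ is described by the finitely many linear restrictions
\begin{equation}\label{eq:B}
\begin{aligned}
&\beta(w)\ge0 \text{ and } \textstyle\sum_j\beta_j(w)=1 &&\text{for } w\in\W,\\
&\beta(\{p\})=s(p) &&\text{for } p\in\Pobs,\\
&\beta_j(w)\le\beta_j(w') &&\text{if $w,w'$ differ only in a coordinate $m\ne j$ and $w_m$ is left of $w'_m$.}
\end{aligned}
\end{equation}
Since $\pi$ is monotone and $w$ is a product of intervals, the set $\{t\in[\delta_j,\bar\Delta]:\pi(t)\in w\}$ is a possibly empty interval. Let $\lambda_j(w)$ be its length. By \eqref{eq:wtp2}, for $\beta\in\B$ the parameter $\theta(q^\beta)$ equals the affine function
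\[
\theta_B(\beta)=g^{a,b}\Big(\bar\Delta-\sum_{j\in\J}\sum_{w\in\W}\lambda_j(w)\beta_j(w)\Big)+\sum_{j\in\J}\big(g^a_j\beta_j(\{p^a\})+g^b_j\beta_j(\{p^b\})\big).
\]
Write $\Theta_B=\{\theta_B(\beta):\beta\in\B\}$. The following is Proposition 2 of \citet{KN}, extended to every partition in Definition W.

\begin{proposition}\label{prop:main}
Let $\W$ satisfy Definition W. Then $\Theta=\Theta_B$. This set is empty if $\B$ is empty, and otherwise equals $[\underline\theta_B,\bar\theta_B]$, where
\[
\underline\theta_B=\min_{\beta\in\B}\theta_B(\beta)\qquad\text{and}\qquad\bar\theta_B=\max_{\beta\in\B}\theta_B(\beta).
\]
\end{proposition}

The proof uses one construction. For $p\in\Pc$, let $\dn{p}\in\G$ round each $p_j$ down to the largest element of $\G_j$ that is at most $p_j$, using $\min\G_j$ if there is none. Let $\up{p}\in\G$ round each $p_j$ up to the smallest element of $\G_j$ that is at least $p_j$, using $\max\G_j$ if there is none. Given $q\in\Q$, set
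\begin{equation}\label{eq:round}
q^{\downarrow}(p)=q(\dn{p})\qquad\text{and}\qquad q^{\uparrow}(p)=q(\up{p}).
\end{equation}
These are step functions, and they are admissible because rounding preserves order and leaves observed prices alone. In the $j$th integral of \eqref{eq:wtp2}, the price of $j$ is already on the grid. Rounding therefore moves only the rival prices, all in the same direction, and Assumption B gives the sign of the effect. Appendix \ref{app:main} gives the full argument.

\section{Extensions}\label{sec:ext}

\subsection{Dimension Reduction}

The functions in \eqref{eq:round} depend on $q$ only through its values on $\G$, so these values can serve as the optimizing variables. Let $\Gamma$ be the polytope of functions $\gamma:\G\to\mathbf{R}^{|\J|}$ that satisfy \eqref{eq:prob}, \eqref{eq:data} and Assumption B at prices in $\G$. Define $\gamma^\downarrow$ and $\gamma^\uparrow$ on $\Pc$ as in \eqref{eq:round}.

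\begin{proposition}\label{prop:grid}
$\Theta$ is non-empty if and only if $\Gamma$ is. In that case, if $g^{a,b}\ge0$,
\[
\Theta=\Big[\min_{\gamma\in\Gamma}\theta(\gamma^\uparrow),\ \max_{\gamma\in\Gamma}\theta(\gamma^\downarrow)\Big].
\]
If $g^{a,b}<0$, the same holds with the arrows exchanged.
\end{proposition}

These linear programs use at most $|\Pobs|+2$ prices per alternative, however many kinks the path $\pi$ has. Their size can nevertheless be exponential in $|\J|$.

\subsection{Binary Price Variation}

When the experiment randomizes exactly the subsidy being evaluated, no optimization is needed. Let $\Z=\{j\in\J:\delta_j=0\}$ be the set of unsubsidized alternatives.

\begin{proposition}\label{prop:binary}
Suppose that $\Pobs=\{p^a,p^b\}$ with $p^a\ne p^b$. Then $\Q$ is non-empty if and only if $s_j(p^b)\le s_j(p^a)$ for all $j\in\Z$. In that case,
\[
\{\omega(q):q\in\Q\}=\Big[\sum_{j\in\J}\delta_j\,s_j(p^a),\ \ \bar\Delta\sum_{j\notin\Z}s_j(p^b)\Big].
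\]
\end{proposition}

The lower bound is the familiar Laspeyres measure, namely the average saving if nobody changes their choice. The upper bound is the largest discount times the take-up rate. In the voucher application of Kamat and Norris, these two numbers are \$7,500 and 0.698. Up to rounding of the take-up rate, their product agrees with the upper bound of \$5,239 in their Table 2, which they compute from a relaxed program as an outer bound.

\subsection{Separability}

\citet[Proposition S.2]{KN} also allow the restriction that $q_j=\sum_l h_{jl}$, where each of the finitely many unknown functions $h_{jl}$ depends only on a specified subset of the prices. Their finite-dimensional problem then takes each $h_{jl}$ to be constant on cells.

Our proof covers this case as well. Rounding acts on each coordinate separately, so $h_{jl}(\dn{p})$ and $h_{jl}(\up{p})$ are constant on cells and depend only on the specified prices. The arrays $\beta$ with such a decomposition form a linear subspace. The proof of Proposition \ref{prop:main} therefore applies with $\B$ replaced by its intersection with that subspace.

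\section{Conclusion}\label{sec:concl}

We have shown that the finite-dimensional characterization of Kamat and Norris follows from comparing a demand function with its two roundings. The partition matters only in that it isolates the prices appearing in the data and in the subsidy. The comparison does rely on the structure of willingness to pay, which can be written so that each demand is integrated with its own price held fixed. It need not apply to other integrals of demand.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\textbf{Part 1: Convexity.} By \eqref{eq:B}, $\B$ is compact and convex. As $\theta_B$ is affine, $\Theta_B$ is empty if $\B$ is empty and equals $[\underline\theta_B,\bar\theta_B]$ otherwise. The definition of $\B$ gives $\Theta_B\subseteq\Theta$. It remains to fix $q\in\Q$ and show that $\theta(q)\in\Theta_B$.

\medskip\noindent
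\textbf{Part 2: Rounding preserves admissibility.} Let $r$ be either rounding map. The function $q\circ r$ satisfies \eqref{eq:prob} because its values are values of $q$. It agrees with $q$ on $\G$, which contains $p^a$, $p^b$ and $\Pobs$, and so it satisfies \eqref{eq:data}. Since $r$ applies a weakly increasing function to each coordinate, $p\le p'$ and $p_j=p'_j$ imply $r(p)\le r(p')$ and $r(p)_j=r(p')_j$. Thus $q\circ r$ satisfies Assumption B. Finally, each member of $\V_j$ is a single point or an interval disjoint from $\G_j$, so $r$ is constant on each cell. Hence $q\circ r=q^\beta$ for some $\beta\in\B$, and both $\theta(q^\downarrow)$ and $\theta(q^\uparrow)$ lie in $\Theta_B$.

\medskip\noindent
\textbf{Part 3: Rounding brackets the parameter.} Fix $j\in\J$ and $t\ge\delta_j$. As $\pi(t)$ lies between the grid points $p^b$ and $p^a$, we have $\dn{\pi(t)}\le\pi(t)\le\up{\pi(t)}$. All three vectors have $j$th coordinate $p^a_j$, so Assumption B gives
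\[
q^\downarrow_j(\pi(t))\le q_j(\pi(t))\le q^\uparrow_j(\pi(t)).
\]
Substituting in \eqref{eq:wtp2}, we obtain
\begin{equation}\label{eq:bracket}
\omega(q^\uparrow)\le\omega(q)\le\omega(q^\downarrow).
\end{equation}
The other terms in \eqref{eq:theta} are the same for the three functions, which agree at $p^a$ and $p^b$. Whatever the sign of $g^{a,b}$, the value $\theta(q)$ therefore lies between $\theta(q^\uparrow)$ and $\theta(q^\downarrow)$. Both belong to the interval $\Theta_B$, and so does $\theta(q)$. \qed

\subsection{Proof of Proposition \ref{prop:grid}}

Part 2 above uses the restrictions on $q$ only at prices in $\G$, so $\gamma^\downarrow,\gamma^\uparrow\in\Q$ for every $\gamma\in\Gamma$. Conversely, the restriction of any $q\in\Q$ to $\G$ lies in $\Gamma$ and has the same roundings as $q$. This proves the first claim.

If $\Gamma$ is non-empty, the stated extrema are attained, since the objectives are affine and $\Gamma$ is compact. They belong to $\Theta$, and by \eqref{eq:bracket} every element of $\Theta$ lies between them. As $\Theta$ is an interval by Proposition \ref{prop:main}, the result follows. \qed

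\subsection{Proof of Proposition \ref{prop:binary}}

\textbf{Part 1: Validity.} Let $q\in\Q$. Assumption B gives $s_j(p^b)\le s_j(p^a)$ for $j\in\Z$. It also gives $q_j(\pi(t))\le s_j(p^a)$ for all $j$ and $t\ge\delta_j$, which in \eqref{eq:wtp2} yields the lower bound. Similarly, $q_j(\pi(t))\ge s_j(p^b)$ for $j\in\Z$ and $q_j(\pi(t))\ge0$ for $j\notin\Z$, which yields the upper bound.

\medskip\noindent
\textbf{Part 2: Attainment.} Suppose that $s_j(p^b)\le s_j(p^a)$ for $j\in\Z$, and fix an ordering of $\J$. A point $p\in\G$ is determined by the set $D=\{j:p_j<p^a_j\}\subseteq\J\setminus\Z$. If $D$ is empty, let $\gamma(p)=s(p^a)$. Otherwise, obtain $\gamma(p)$ from $s(p^b)$ by transferring the shares of all alternatives outside $\Z\cup D$ to the first member of $D$. Then $\gamma$ satisfies \eqref{eq:prob} and \eqref{eq:data} on $\G$.

For Assumption B, raise one price, so that some $m$ leaves $D$, and consider $j\ne m$. If $j\in\Z$, its share stays at $s_j(p^b)$ or rises to $s_j(p^a)$. If $j\notin\Z\cup D$, its share was zero and cannot fall. If $j$ was first in $D$, it remains first and receives a weakly larger transfer. Any other $j\in D$ had share $s_j(p^b)$ and keeps at least that. Hence $\gamma\in\Gamma$, and $\gamma^\uparrow,\gamma^\downarrow\in\Q$.

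For $t>0$ we have $\up{\pi(t)}=p^a$, so $\gamma^\uparrow$ attains the lower bound. For $0\le t<\bar\Delta$, the point $\dn{\pi(t)}$ has $D=\{j:\delta_j>t\}\ne\emptyset$. For $\delta_j\le t<\bar\Delta$, it follows that $\gamma^\downarrow_j(\pi(t))$ equals $s_j(p^b)$ if $j\in\Z$ and zero otherwise. Thus $\gamma^\downarrow$ attains the upper bound. Convex combinations of the two attain all intermediate values. \qed

\end{document}
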